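# Estimating small class probabilities in cross-entropy: the minimax rate under the strong density assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the class probabilities $\eta_m(x)=\mathbb P(Y=m\mid X=x)$, $x\in[0,1]^d$, under the cross-entropy loss. They are $\alpha$-Hölder, may vanish, and satisfy the small value bound $\mathbb P(\eta_m(X)\le t)\lesssim t^\gamma$. The best known rate is $n^{-\alpha(1+\gamma)/(\alpha(1+\gamma)+d)}$ up to logarithms. We show that under the strong density assumption it is suboptimal for every $0<\gamma<1$, and we determine the minimax risk up to constants for all $\alpha,\gamma,d$. The exponent depends on the integer part of $1/\gamma$. It can also change when the support of $X$ is required to be the whole cube. The rate is attained by a one-vs-all aggregate of local polynomial fits, which needs only an upper bound on $\alpha$.

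*Keywords:* multiclass classification, cross-entropy, small value bound, adaptive procedures.

## Introduction

A multiclass classifier is usually trained to output a probability for every label. One observes independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in[0,1]^d\times\{1,\dots,M\}$ and builds an estimate $\widehat\eta$ of $\eta=(\eta_1,\dots,\eta_M)$. If $\mu$ is the law of $X$, called the design, the excess cross-entropy is
$$
\mathcal E(\widehat\eta)=\int\sum_{m=1}^M\eta_m\log\frac{\eta_m}{\widehat\eta_m}\,d\mu .
$$
For $\alpha$-Hölder probabilities bounded away from zero, the optimal rate is $n^{-2\alpha/(2\alpha+d)}$, as in regression. In applications most labels are very unlikely at most points, and errors at small probabilities are expensive. With no lower bound on $\eta_m$, the rate is $n^{-\alpha/(\alpha+d)}$ up to logarithms [3]. Birgé [4] found the same slowdown in density estimation.

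Bos and Schmidt-Hieber [7] connected these cases through the small value bound with exponent $\gamma\in[0,1]$. They proved that deep ReLU networks attain the rate $n^{-\alpha(1+\gamma)/(\alpha(1+\gamma)+d)}$ for every design, up to logarithms and for a truncated loss. They noted that it is nearly optimal at $\gamma=1$. Yara and Terada [17] proved near-optimality in Hellinger distance at $\gamma=0$. Neither paper gives a matching lower bound for $0<\gamma<1$. We settle this question under the standard design condition of nonparametric classification, the strong density assumption of Audibert and Tsybakov [1].

The difficulty lies in high smoothness. For $\alpha\le2$, a nonnegative function that is small at an interior point is small nearby, and Patschkowski and Rohde [10] used this to estimate small densities faster. For $\alpha>2$ the corresponding property fails, and it has been imposed as an extra flatness condition [12]. We assume no flatness. A probability can then vanish to an integer order along a hypersurface, and these integers enter the rate.

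Our estimator has the architecture of Puchkin and Spokoiny [11], which extends [2]. It treats each class against all others and chooses the smoothing scale for each class and each point by a stagewise convex combination. They study the misclassification risk, for which probabilities may be clipped at $1/(2M)$. Clipping is not possible here. Instead, our local fits include the test point as an extra positive example, as in Laplace's rule and in the predictor of Mourtada and Gaïffas [9]. The weights come from context-tree weighting [15] and progressive mixtures [16], which were combined for regression trees in [6]. We compare the aggregate with an adaptive partition in the manner of Birman and Solomyak [5].

Our contributions are:

- the minimax risk under the strong density assumption, including its logarithmic factors and its dependence on the class sizes;
- an adaptive estimator that attains it for the untruncated loss;
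- the minimax exponent for designs supported on the whole cube, for all parameters when $d\le8$ and in part of the range when $d\ge9$.

Section 1 gives the assumptions, Section 2 the algorithm, Section 3 the results and Section 4 examples. The proofs are in the appendices.

## 1. Preliminaries and notations

Put $\mathcal K(a,t)=a\log(a/t)-a+t$. If $\widehat\theta_1,\dots,\widehat\theta_M$ are positive functions and $\widehat\eta_m=\widehat\theta_m/\sum_j\widehat\theta_j$, then $\log z\le z-1$ gives
$$
\mathcal E(\widehat\eta)\le\sum_m\int\mathcal K(\eta_m,\widehat\theta_m)\,d\mu. \tag{1}
$$
So the classes can be estimated separately.

To allow unbalanced classes, fix weights $\frac12\ge\pi_1\ge\dots\ge\pi_M>0$ with sum one, and put $f_m=\eta_m/\pi_m$. As in [7], $\eta$ maps the whole cube to the simplex. Let $H(\alpha,L)$ be the set of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, those of top order being $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $L$. For some $\alpha>0$, $\gamma\ge0$, $B\ge1$ and every $m$, we assume
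$$
f_m\in H(\alpha,L), \tag{A1}
$$
$$
\mu(f_m\le t)\le Bt^\gamma\quad\text{for all }t>0. \tag{A2}
$$
For fixed $M$ and $\pi_m=1/M$, these are the assumptions of [7] up to constants.

The strong density assumption says that $\mu$ has a density and that its support $S$ satisfies
$$
\varkappa\le\frac{d\mu}{dx}\le\frac1\varkappa\ \text{ on }S,\qquad |S\cap\mathcal B(x,r)|\ge\varkappa r^d\quad(x\in S,\ 0<r\le1). \tag{A3}
$$
Here $|\cdot|$ is Lebesgue measure and $\mathcal B(x,r)$ is a Euclidean ball. Let $\mathcal P$ be the class of distributions satisfying (A1)–(A3). Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,\gamma,d,L,B,\varkappa$ and on the polynomial degree used by the algorithm, but not on $n$, $M$ or $\pi$.

For $f\ge0$ and a cube $Q$ of side $h\le1$, define
$$
w_f(Q)=\int_Q\frac{h^{2\alpha}}{f+h^\alpha}\,d\mu .
$$
This measures the cost of replacing $f$ by a polynomial on $Q$. Dyadic cubes are taken half-open, so that those of a given side partition $[0,1]^d$. Given $N\ge2$, a dyadic cube is *active* if $Nw_f(Q)>1$. The parent of an active cube is active. Let $A(f,N)$ be the number of active cubes.

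**Proposition 1.1.** *If $f$ satisfies (A2) with $\gamma<1$, then for every design at most $CNh^{\alpha(1+\gamma)}$ cubes of side $h$ are active. Consequently $A(f,N)\lesssim N^{d/(\alpha(1+\gamma)+d)}$.*

*Proof.* For $\varepsilon>0$,
$$
\int\frac{d\mu}{f+\varepsilon}=\int_0^\infty\frac{\mu(f\le t)}{(t+\varepsilon)^2}\,dt\lesssim\varepsilon^{\gamma-1}. \tag{2}
$$
Taking $\varepsilon=h^\alpha$ gives the first claim. For the second, sum $\min(h^{-d},Nh^{\alpha(1+\gamma)})$ over dyadic $h$. ∎

## 2. The algorithm

The only parameter is a polynomial degree $\mathsf k$. Put $\nu=\lfloor n/2\rfloor$ and $K=\lceil\log_2^2n\rceil$. Let $(X_i,Y_i)_{i\le\nu}$ and $(X_i',Y_i')_{i\le\nu}$ be disjoint parts of the sample. For $\theta\in(0,1]$ and $y\in\{0,1\}$, let
$$
\mathsf e(\theta,y)=(\theta/2)^{y/2}(1-\theta/2)^{1-y/2}.
$$

**Algorithm 2.1.** Perform steps 1–3 for each class $m$.

1. *Local fits.* For a dyadic cube $Q$ of side at least $2^{-K}$ and $x\in Q$, let $P_x$ minimize
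$$
P(x)-\log P(x)+\sum_{i\le\nu:\,X_i\in Q}\big[P(X_i)-\mathbb 1(Y_i=m)\log P(X_i)\big]
$$
over polynomials of degree at most $\mathsf k$ that are nonnegative at $x$ and at these $X_i$. Put $\widetilde\theta_Q(x)=\min(1,P_x(x))$.

2. *Weights.* For $t=0,\dots,\nu$, put
$$
E_Q^t=\prod_{i\le t:\,X_i'\in Q}\mathsf e\big(\widetilde\theta_Q(X_i'),\mathbb 1(Y_i'=m)\big).
$$
Set $W_Q^t=E_Q^t$ if $Q$ has side $2^{-K}$. Otherwise set $W_Q^t=\frac12E_Q^t+\frac12\prod_{Q'}W_{Q'}^t$, where $Q'$ runs over the children of $Q$.

3. *Stagewise aggregation.* Let $Q_K\subset\dots\subset Q_0$ be the dyadic cubes containing the test point $x$. Start from $\theta^t_K=\widetilde\theta_{Q_K}(x)$. For $j=K-1,\dots,0$, put
$$
\theta_j^t=\omega_j^t\,\widetilde\theta_{Q_j}(x)+(1-\omega_j^t)\,\theta^t_{j+1},\qquad \omega_j^t=E^t_{Q_j}\big/\big(2W^t_{Q_j}\big).
$$
Set $\widehat\theta_m(x)=(\nu+1)^{-1}\sum_{t=0}^\nu\theta_0^t$.

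4. Return $\widehat\eta_m(x)=\widehat\theta_m(x)/\sum_j\widehat\theta_j(x)$.

The objective in step 1 is convex and coercive in the values of $P$, and strictly convex in $P(x)$. Hence $P_x(x)$ exists, is unique and is positive. A cube without points $X_i'$ has $E_Q^t=W_Q^t=1$, so training solves $O(Mn\log^2n)$ convex programs of fixed dimension.

## 3. Theoretical properties of the procedure

### 3.1. Main result

With the convention $1/0=\infty$, define
$$
\ell=\min\big(\lceil\alpha\rceil-1,\lfloor1/\gamma\rfloor\big),\qquad b=\min(\alpha,\ell+1),
$$
$$
D_1=\frac d2,\qquad D_2=\frac{(d-1)\,\ell}{\ell+1},\qquad D_3=\frac{d-b\gamma}{1+\gamma},\qquad D=\max(D_1,D_2,D_3).
$$
Call the parameters *critical* if $b=\alpha$ and $D_3=\max(D_1,D_2)$. Put $p=D/(\alpha+D)$. Let $\psi(N)=N^p\log N$ in the critical case and $\psi(N)=N^p$ otherwise.

**Theorem 3.1.** *Let $n\pi_M\ge2$ and $\alpha\le\mathsf k+1$. Then Algorithm 2.1 satisfies*
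$$
\sup_{\mathcal P}\mathbb E\,\mathcal E(\widehat\eta)\lesssim\frac1n\sum_{m=1}^M\psi(n\pi_m).
$$
*Conversely, let $L\ge2$, $B\ge B_0$ and $\varkappa\le\varkappa_0$, where $B_0$ and $\varkappa_0$ depend only on $\alpha,\gamma,d$. Then every estimator $\overline\eta$ satisfies*
$$
\sup_{\mathcal P}\mathbb E\,\mathcal E(\overline\eta)\gtrsim\frac1n\sum_{m=1}^M\psi(n\pi_m).
$$
*The lower bound also holds for the squared Hellinger loss, and for one known design that does not depend on $n$. This design can be taken uniform on $[0,1]^d$, unless $b<\alpha$ and $D_3>\max(D_1,D_2)$.*

For balanced classes the minimax risk is therefore
$$
(M/n)^{\alpha/(\alpha+D)},
$$
multiplied by $\log(n/M)$ in the critical case. For unbalanced classes and noncritical parameters, $M$ is replaced by $(\sum_m\pi_m^p)^{1/(1-p)}$, the exponential of the Rényi entropy of order $p$.

The term $D_1$ comes from regions where $f_m$ is of order one. The term $D_2$ comes from a hypersurface on which $f_m$ vanishes to order $\ell$, the largest integer below $\alpha$ that (A2) permits. The term $D_3$ comes from a set of dimension $d-b\gamma$ on which it vanishes to order $b$.

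### 3.2. Comparison with other assumptions on the design

For fixed $M$, the rate of [7] is $n^{-\alpha/(\alpha+D_0)}$ up to logarithms, with $D_0=d/(1+\gamma)$. If $0<\gamma<1$, each of $D_1,D_2,D_3$ is smaller than $D_0$, so Theorem 3.1 improves this rate by a power of $n$. Without (A3), Proposition 1.1 and Lemma A.2 below show that our estimator still attains $n^{-\alpha/(\alpha+D_0)}$ for $\gamma<1$, with no logarithm.

Now let $\mathcal P_\square\subset\mathcal P$ consist of the distributions with $S=[0,1]^d$. By the last sentence of Theorem 3.1, the two classes have the same minimax risk if $b=\alpha$, $\gamma\ge1$ or $d\le2$. In the remaining case they can differ.

**Theorem 3.2.** *Let $d\ge3$, $0<\gamma<1$, $b<\alpha\le\mathsf k+1$ and $n\pi_M\ge2$. Put*
$$
\delta=\gamma-\frac1b,\qquad D_4=\frac{d-1-\min(1,\alpha\delta)}{1+\gamma},\qquad D_\square=\max(D_1,D_2,D_4),\qquad p_\square=\frac{D_\square}{\alpha+D_\square}.
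$$
*For every $\epsilon>0$, Algorithm 2.1 satisfies*
$$
\sup_{\mathcal P_\square}\mathbb E\,\mathcal E(\widehat\eta)\le\frac{C_\epsilon}n\sum_m(n\pi_m)^{p_\square+\epsilon}.
$$
*Suppose that $\alpha\delta\le1$ or $D_4\le\max(D_1,D_2)$, one of which always holds for $d\le8$. Then, for $L,B,\varkappa$ as in the lower bound of Theorem 3.1, the minimax risk over $\mathcal P_\square$ is $\gtrsim n^{-1}\sum_m(n\pi_m)^{p_\square}$.*

Here $0<b\delta<\min(1,\alpha\delta)$, so $D_4<D_3$. Whenever $b<\alpha$ and $D_3>\max(D_1,D_2)$, the cube is thus polynomially easier than a general regular support. We do not determine the exponent for $\mathcal P_\square$ when both $\alpha\delta>1$ and $D_4>\max(D_1,D_2)$, which requires $d\ge9$.

## 4. Examples

Let $M$ and $\pi$ be fixed. If $\alpha\le2$ or $d\le2$, the minimax risk is of order
$$
n^{-\frac{\alpha(1+\gamma)}{\alpha+d}},\qquad n^{-\frac{2\alpha}{2\alpha+d}}\log n,\qquad n^{-\frac{2\alpha}{2\alpha+d}}
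$$
when $\gamma$ is respectively below, equal to and above $d/(2\alpha+d)$. The regression rate is reached before $\gamma=1$.

The table gives the values for $d=8$ and $\alpha=6$, to two decimals. An entry $D$ corresponds to the exponent $\alpha/(\alpha+D)$. Raising $\gamma$ from $0.3$ to $1/3$ gains nothing under (A3).

| $\gamma$ | 0 | 1/4 | 0.3 | 1/3 | 0.4 | 1/2 | 0.6 | 2/3 |
|---|---|---|---|---|---|---|---|---|
| bound of [7] | 8 | 6.40 | 6.15 | 6 | 5.71 | 5.33 | 5 | 4.80 |
| minimax over $\mathcal P$ | 8 | 5.60 | 5.25 | 5.25 | 4.86 | 4.67 | 4.25 | 4 |
| minimax over $\mathcal P_\square$ | 8 | 5.60 | 5.25 | 5.25 | 4.71 | 4.67 | 4 | 4 |

## Appendix A. Proof of Theorem 3.1

Step 1 bounds the risk by the number of active cubes. Steps 2 and 3 count these cubes, and Step 4 proves the lower bound. Write
$$
s=d-b\gamma,\qquad p_i=\frac{D_i}{\alpha+D_i},\qquad q=\max(p_1,p_2).
$$
Note that $p_3=s/(\alpha(1+\gamma)+s)$, which equals $s/(\alpha+d)$ when $b=\alpha$.

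### A.1. Step 1: reduction to active cubes

**Lemma A.1.** *Under (A1), for every design, class $m$ and dyadic cube $Q$,*
$$
\mathbb E\int_Q\mathcal K(\eta_m,\widetilde\theta_Q)\,d\mu\lesssim\frac1n\big(1+n\pi_mw_{f_m}(Q)\big)^2.
$$

The proof is in Appendix C.1.

**Lemma A.2.** *Under (A1), for every design,*
$$
\mathbb E\,\mathcal E(\widehat\eta)\lesssim\frac1n\sum_m\big(1+A(f_m,n\pi_m)\big).
$$

*Proof.* Fix $m$. Consider dyadic trees $T$ of depth at most $K$ in which each node has all its children or none. Give $T$ the mass $2^{-|T|}$, where $|T|$ counts its nodes of depth less than $K$. These masses sum to one. Let $\widetilde\theta_T$ equal $\widetilde\theta_Q$ on each leaf $Q$.

By induction on the depth, the weight of the root is
$$
W^t=\sum_T2^{-|T|}\prod_{Q\text{ leaf of }T}E_Q^t,
$$
and $\theta_0^t(x)$ is the average of the values $\widetilde\theta_T(x)$ with weights proportional to these summands.

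Add an independent observation with index $\nu+1$, and put $y_i=\mathbb 1(Y_i'=m)$. Since $\mathsf e(\cdot,y)$ is concave, $\mathsf e(\theta_0^t(X'_{t+1}),y_{t+1})\ge W^{t+1}/W^t$. Hence, for every $T$,
$$
-\sum_{t=0}^\nu\log\mathsf e\big(\theta_0^t(X'_{t+1}),y_{t+1}\big)\le-\sum_{t=0}^\nu\log\mathsf e\big(\widetilde\theta_T(X'_{t+1}),y_{t+1}\big)+|T|\log2. \tag{3}
$$

For $y\sim\mathrm{Bernoulli}(\eta)$, the mean of $\log\mathsf e(\eta,y)-\log\mathsf e(\theta,y)$ equals
$$
\int_{\theta/2}^{\eta/2}\frac{\eta/2-z}{z(1-z)}\,dz .
$$
Since $1-z\in[\frac12,1]$, this lies between $\mathcal K(\eta,\theta)/2$ and $\mathcal K(\eta,\theta)$. Taking expectations in (3) and using the convexity of $\mathcal K(\eta,\cdot)$, we get
$$
\mathbb E\int\mathcal K(\eta_m,\widehat\theta_m)\,d\mu\le2\sum_{Q\text{ leaf of }T}\mathbb E\int_Q\mathcal K(\eta_m,\widetilde\theta_Q)\,d\mu+\frac{2|T|\log2}{\nu+1}.
$$

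Let $T$ split exactly the active cubes of depth less than $K$. It has at most $1+2^dA(f_m,n\pi_m)$ nodes. Every leaf satisfies $n\pi_mw_{f_m}(Q)\le\max(1,n2^{-\alpha K})\lesssim1$. Now apply Lemma A.1 and (1). ∎

It remains to show that $A(f,N)\lesssim\psi(N)$ for $f\ge0$ under (A1)–(A3). We may assume $\gamma<1$. Indeed, for $\gamma\ge1$ we have $\psi(N)=N^{p_1}$. Condition (A2) then holds with every smaller exponent, and exponents close enough to one give the same $\psi$.

### A.2. Step 2: flat cubes

For a dyadic cube $R$ with side $r$ and lower corner $x_R$, put $G_R(u)=r^{-b}f(x_R+ru)$. We have $\ell<b\le\min(\alpha,\ell+1)$, so the derivatives of $G_R$ of order $\ell$ are $(b-\ell)$-Hölder with a uniform constant. By Taylor's formula there is a polynomial $P_R$ of degree at most $\ell$ with
$$
|\partial^\beta(G_R-P_R)|\le C_1\qquad(|\beta|\le\ell) \tag{4}
$$
on the part of $[-1,2]^d$ where $G_R$ is defined.

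Fix a large constant $\Gamma\ge L$. Call $R$ *flat* if $\sup_{[0,1]^d}G_R\le\Gamma$ and the same holds for all ancestors of $R$. Call $R$ *terminal* if its parent is flat and it is not. The root is flat, so every dyadic cube is flat or lies in a terminal cube.

For flat and terminal $R$ we have $G_R\le2^b\Gamma$ on $[0,1]^d$. Norms on polynomials of degree at most $\ell$ are equivalent, so (4) gives
$$
|\partial^\beta G_R|\lesssim1\qquad(|\beta|\le\ell) \tag{5}
$$
on the same region as in (4).

If $R$ is terminal, then $\sup_{[0,1]^d}|P_R|\ge\Gamma-C_1$. At every $u\in[0,1]^d$, this supremum is at most $C_2\max_\beta|\partial^\beta P_R(u)|$. Neither $C_1$ nor $C_2$ depends on $\Gamma$. For $\Gamma$ large enough we conclude that
$$
\max_{|\beta|\le\ell}|\partial^\beta G_R(u)|\ge1\qquad(u\in[0,1]^d,\ R\text{ terminal}). \tag{6}
$$

Suppose a flat or terminal cube $R$ of side $r$ meets $S$. Its concentric triple has $\mu$-measure $\gtrsim r^d$ by (A3), and $f\lesssim r^b$ there by (5). The triples have bounded overlap, so (A2) gives
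$$
\#\{\text{flat or terminal cubes of side }r\text{ meeting }S\}\lesssim r^{b\gamma-d}=r^{-s}. \tag{7}
$$
By Proposition 1.1, the number of active flat cubes is $\lesssim\sum_r\min(r^{-s},Nr^{\alpha(1+\gamma)})$, where $r$ is dyadic. This is $\lesssim N^{p_3}$ if $s>0$, and $\lesssim\log N$ otherwise.

### A.3. Step 3: cubes inside terminal cubes

If $\ell\ge2$, put $\lambda=1/\ell$. If $\ell=1$, choose $\lambda<1$ with $\lambda>\gamma$, $\alpha\lambda>1$ and $(d-1)/(1+\lambda)\le d/2$. In both cases
$$
\gamma\le\lambda<1,\qquad\alpha\lambda>1,\qquad\frac{d-1}{1+\lambda}\le\max(D_1,D_2). \tag{8}
$$
If $\ell=0$, then $b=\alpha$, and we put $\lambda=0$. Let $e=\alpha+d+(\alpha-b)\lambda$.

Fix a terminal cube $R$ of side $r$ and put $\Lambda=Nr^e$. Let $a(\sigma)$ be the number of active cubes of side $\sigma r$ in $R$. We claim that
$$
\sum_\sigma a(\sigma)\lesssim\min(\Lambda,\Lambda^q). \tag{9}
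$$
If $\ell=0$, then $G_R\ge1$. So $a(\sigma)\lesssim\min(\sigma^{-d},\Lambda\sigma^{2\alpha})$, and (9) follows.

Let $\ell\ge1$. By (5) and (6), Lemma B.1 applies to $G_R$ and gives $|\{u\in[0,1]^d:G_R(u)\le\tau\}|\lesssim\tau^\lambda$. The calculation (2) and the upper bound on the density yield
$$
\int_R\frac{\varepsilon^2}{f+\varepsilon}\,d\mu\lesssim r^d\varepsilon\,(\varepsilon/r^b)^\lambda . \tag{10}
$$
Taking $\varepsilon=(\sigma r)^\alpha$ gives
$$
a(\sigma)\lesssim\Lambda\sigma^{\alpha(1+\lambda)}. \tag{11}
$$
This proves (9) for $\Lambda\le1$.

On an active cube of side $\sigma r$, the infimum of $f/r^b$ is $\lesssim Nr^{2\alpha+d-b}\sigma^{2\alpha+d}\le\Lambda\sigma^{2\alpha+d}$. So Lemma B.1 also gives
$$
a(\sigma)\lesssim\sigma^{1-d}+v(\sigma),\qquad v(\sigma)=\sigma^{-d}\big(\Lambda\sigma^{2\alpha+d}\big)^\lambda. \tag{12}
$$
For $\Lambda>1$, put $\sigma_1=\Lambda^{-1/(2\alpha+d)}$ and $\sigma_2=\Lambda^{-1/(\alpha(1+\lambda)+d-1)}\le\sigma_1$. By (8), both $\sigma_1^{-d}$ and $\sigma_2^{1-d}$ are at most $\Lambda^q$.

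The range $\sigma\ge\sigma_1$ contributes $\lesssim\sigma_1^{-d}$ to (9), because $a(\sigma)\le\sigma^{-d}$. The range $\sigma\le\sigma_2$ contributes $\lesssim\sigma_2^{1-d}$ by (11).

In between we use (12). The terms $\sigma^{1-d}$ sum to $O(\sigma_2^{1-d})$ if $d\ge2$, and to $O(1+\log\Lambda)$ if $d=1$. The function $v$ is a multiple of a power of $\sigma$. If it is increasing, its sum is $\lesssim v(\sigma_1)=\sigma_1^{-d}$. Otherwise its sum is
$$
\lesssim v(\sigma_2)\log(2/\sigma_2)=\sigma_2^{\,1-d+(1-\lambda)(\alpha\lambda-1)}\log(2/\sigma_2)\lesssim\sigma_2^{1-d}.
$$
This proves (9).

By (7) and (9), and since $s<e$, the number of active cubes inside terminal cubes is at most a constant times
$$
\sum_rr^{-s}\min\big(Nr^e,(Nr^e)^q\big)\lesssim
\begin{cases}N^q+N^{s/e},&s\ne qe,\\ N^q\log N,&s=qe.\end{cases} \tag{13}
$$
If $s\le0$, this is $O(N^q)$. If $s>0$, note that $e=\alpha(1+\gamma)+s+(\alpha-b)(\lambda-\gamma)$. There are three cases.

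- If $b=\alpha$, then $s/e=p_3$, and $s=qe$ is exactly the critical case.
- If $b<\alpha$ and $\lambda>\gamma$, then $s/e<p_3$, so a possible logarithm is absorbed by $N^{p_3}$.
- If $b<\alpha$ and $\lambda=\gamma$, then $\gamma=1/\ell$ and $s=d-1-\gamma$, so $s/e=p_3<p_2\le q$.

In each case (13) is $\lesssim\psi(N)$. This proves the upper bound.

### A.4. Step 4: the lower bound

Call $(\mu,g)$ *admissible* if $\mu$ satisfies (A3), $g\ge0$ is $\alpha$-Hölder and $\mu(g\le t)\lesssim t^\gamma$, with constants depending only on $\alpha,\gamma,d$. An *$N$-packing* is a finite family of axis-parallel cubes of sides at most one such that $Nw_g(Q)\gtrsim1$ and the concentric doubles $2Q$ have disjoint interiors.

**Lemma A.3.** *If an admissible pair has an $N$-packing of size $\gtrsim\psi(N)$ for every $N\ge2$, then the lower bound of Theorem 3.1 holds for the design $\mu$ and the squared Hellinger loss.*

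The proof is in Appendix C.2. For bounded $N$ the unit cube alone is a packing, so we may take $N$ large. The design is uniform in cases (a)–(c).

**(a) The terms $D_1$ and $D_2$.** If $g\lesssim1$, a grid of cubes of side $h\asymp N^{-1/(2\alpha+d)}$ is a packing of size $\gtrsim N^{p_1}$.

If $\ell\ge1$ and $g\lesssim x_1^\ell$, take a grid of $\asymp h^{1-d}$ cubes centred on the face $\{x_1=0\}$. Since $\ell<\alpha$, each contains a layer of thickness $\asymp h^{\alpha/\ell}$ on which $g\lesssim h^\alpha$. Hence $w_g(Q)\gtrsim h^{\alpha(1+1/\ell)+d-1}$, and we get a packing of size $\gtrsim N^{p_2}$.

The functions $g=1$ and $g=x_1^\ell$ are admissible, since $\gamma\ell\le1$. This settles the case $D_3<D$.

Both grids can be rescaled into a cube $R$ of side $r\ge N^{-1/(\alpha+d)}$, so that the doubles meet $[0,1]^d$ only inside $R$. If $g\lesssim r^\alpha$ on $R$, this gives $\gtrsim(Nr^{\alpha+d})^{p_1}$ cubes. If $R$ has a face in $\{x_1=0\}$ and $g\lesssim r^{\alpha-\ell}x_1^\ell$ on $R$, it gives $\gtrsim(Nr^{\alpha+d})^{q}$ cubes.

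From now on $D=D_3$, which forces $\gamma<1$ and $s>0$.

**(b) The case $b=\alpha$, $\alpha\gamma\le1$.** If $\gamma=0$, take $g=0$ and cubes of side $\asymp N^{-1/(\alpha+d)}$.

Otherwise take $g=x_1^{1/\gamma}$, which is admissible. For $j\ge1$ and $r=2^{-j/(\alpha\gamma)}$, the slab $\{2^{-j}<x_1\le2^{1-j}\}$ contains $\gtrsim r^{-s}$ disjoint cubes of side $r$, and $g\lesssim r^\alpha$ on them. By (a), there is a packing of size
$$
\gtrsim\sum_{r\ge N^{-1/(\alpha+d)}}r^{-s}\,(Nr^{\alpha+d})^{p_1}. \tag{14}
$$
The smallest $r$ contributes $\gtrsim N^{p_3}$. Here $D_3>D_2$, because $\alpha\gamma\le1$ and $\gamma\ell<1$. So the critical case means $p_3=p_1$, and then each of the $\asymp\log N$ terms is of order $N^p$.

In the remaining cases $b\gamma\in(1,2)$, since $b\gamma\le(\ell+1)\gamma\le1+\gamma$. Also $d\ge2$, since $s>0$. Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set with ratio $\varrho=2^{-1/(2-b\gamma)}<1/2$. Its $j$-th generation has $2^j=\varrho^{j(b\gamma-2)}$ intervals of length $\varrho^j$. For $u\le1$, its $u$-neighbourhood has length $\asymp u^{b\gamma-1}$.

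**(c) The case $b=\alpha$, $\alpha\gamma>1$.** Here $\ell\ge1$. Also $\gamma<1/\ell$, since $\gamma=1/\ell$ would give $D_3<D_2$.

Let $\rho(x_1,x_2)$ be the regularized distance to $\{0\}\times\mathcal C$ [13, Ch. VI, Theorem 2]. It is comparable to the distance, smooth off this set, and satisfies $|\partial^\beta\rho|\lesssim\rho^{1-|\beta|}$. Put $g=x_1^\ell\rho^{\alpha-\ell}$. Since $x_1\lesssim\rho$, we have $|\partial^\beta g|\lesssim\rho^{\alpha-|\beta|}$ for $|\beta|\le\ell+1$. So $g$ is $\alpha$-Hölder: use the bound of order $\ell+1$ when $\|x-x'\|$ is small compared with $\rho(x)$, and that of order $\ell$ otherwise.

Splitting into the shells $\rho\asymp r$, with $r$ dyadic, gives
$$
|\{g\le t\}|\lesssim\sum_rr^{\alpha\gamma}\min\big(1,(t/r^\alpha)^{1/\ell}\big)\lesssim t^\gamma ,
$$
so $g$ is admissible.

The set $\mathcal C$ has $2^j$ gaps $I$ of length $r=(1-2\varrho)\varrho^j$. The boxes $[0,r]\times I\times[0,1]^{d-2}$ together contain $\gtrsim r^{-s}$ disjoint cubes of side $r$, on which $g\lesssim r^{\alpha-\ell}x_1^\ell$. Boxes over different gaps are disjoint, so (14) holds with $q$ in place of $p_1$. This gives $N^{p_3}$ in general and $N^p\log N$ in the critical case.

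**(d) The case $b<\alpha$.** Now $b$ is an integer. Take $g=x_1^b$, and let $\mu$ be uniform on
$$
S=\{x\in[0,1]^d:\ x_1\ge\operatorname{dist}(x_2,\mathcal C)\}.
$$
This set contains the half-cube $\{x_1\ge1/2\}$. With each of its points $x$, it also contains all points $x'$ of the cube with $x_1'-x_1\ge|x_2'-x_2|$. Hence (A3) holds. Moreover $\mu(g\le u^b)\lesssim u\cdot u^{b\gamma-1}$, so the pair is admissible.

Let $h=\varrho^j$. Consider the cubes $Q=[0,h]\times I\times Q'$, where $I$ is an interval of generation $j$ and $Q'$ runs over a grid in $[0,1]^{d-2}$. There are $\asymp h^{-s}$ of them, and a fixed fraction have disjoint doubles. Put $u=h^{\alpha/b}\le h$. By self-similarity,
$$
\mu\big(Q\cap\{g\le h^\alpha\}\big)\gtrsim u\cdot h\,(u/h)^{b\gamma-1}\cdot h^{d-2}=h^{s+\alpha\gamma}.
$$
Thus $w_g(Q)\gtrsim h^{\alpha(1+\gamma)+s}$. Choosing $h\asymp N^{-1/(\alpha(1+\gamma)+s)}$ gives a packing of size $\gtrsim N^{p_3}$. This completes the proof of Theorem 3.1. ∎

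## Appendix B. Auxiliary results

The volume bound in the first lemma is a classical sublevel set estimate, see [8]. We need a version for covering numbers.

**Lemma B.1.** *Let $\ell\ge1$ and $G\ge0$ on $[0,1]^d$. Suppose that the derivatives of $G$ of orders at most $\ell$ have a fixed bound and a fixed modulus of continuity, and that $\max_{|\beta|\le\ell}|\partial^\beta G|\ge1$ everywhere. Then $\{G\le\tau\}$ meets $\lesssim\sigma^{1-d}+\tau^{1/\ell}\sigma^{-d}$ dyadic cubes of side $\sigma$. In particular, $|\{G\le\tau\}|\lesssim\tau^{1/\ell}$.*

*Proof.* Split $[0,1]^d$ into dyadic cubes $U$ of a small fixed side. On each $U$, either $G\ge1/2$, or there is $1\le j\le\ell$ such that $|\partial_v^jG|\asymp1$ on $U$ for all unit vectors $v$ in a spherical cap of fixed radius. Put $z=\max(\sigma,\tau^{1/\ell})$. We may assume that $z$ is small, so only the second alternative matters.

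A homogeneous polynomial that vanishes on a cap is zero. So the cap contains a finite set $V$, a rotated copy of a fixed set, such that all derivatives of each order $i\le j$ are $\lesssim\max_{v\in V}|\partial_v^iG|$. Let $u\in U$ lie in a cube of side $\sigma$ that meets $\{G\le\tau\}$. Since $\tau\le z^j$, Taylor's formula at $u$ gives
$$
G(u)\le C_3\max_{v\in V}\sum_{i=1}^jz^i|\partial_v^iG(u)|. \tag{15}
$$

Let $g$ be the restriction of $G$ to a chord of $U$ parallel to some $v\in V$. By Rolle's theorem, $g'$ has at most $j-1$ zeros. Let $T\ge1$, and suppose $t$ is at distance at least $Tz$ from these zeros and from the endpoints. Then $0\le g\le g(t)$ on one of the intervals $[t-Tz,t]$ and $[t,t+Tz]$.

A $j$-th finite difference on that interval gives $(Tz)^j\lesssim g(t)$. Hence the Taylor polynomial of degree $j-1$ at $t$ is $O(g(t))$ there, and $(Tz)^i|g^{(i)}(t)|\lesssim g(t)$ for $1\le i\le j$. For a large constant $T$ it follows that $C_3\sum_iz^i|g^{(i)}(t)|<g(t)$.

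The excluded points have length $O(z)$ on each chord. By Fubini's theorem, (15) holds only on a set of volume $O(z)$. Dividing by $\sigma^d$ gives the first claim, and letting $\sigma\to0$ gives the second. ∎

**Lemma B.2.** *Let $I$ be finite, let $y_j\sim\mathrm{Bernoulli}(\eta_j)$, $j\in I$, be independent, and let $V\subset\mathbb R^I$ be a subspace of dimension $J$. Let $a\in V$ satisfy $a_j>\eta_j$ for all $j$, and put $\Omega=\sum_j(a_j-\eta_j)^2/a_j$. Let $y^{(i)}$ be $y$ with its $i$-th entry set to one, and let $v^{(i)}$ minimize $\sum_j(v_j-y_j^{(i)}\log v_j)$ over $V_+=V\cap[0,\infty)^I$. Then*
$$
\mathbb E\sum_i\mathcal K\big(\eta_i,v_i^{(i)}\big)\le C_J(1+\Omega)^2 .
$$

*Proof.* For $v\in V_+$, put
$$
u_j=\frac{2(a_j-v_j)}{a_j+v_j},\qquad\Delta(v)=\sum_j\frac{(a_j-v_j)^2}{a_j+v_j},\qquad Z(v)=\sum_j(\eta_j-y_j)u_j ,
$$
and let $\zeta=\sup_{V_+}(Z-\Delta/4)\ge0$.

*Optimality.* At $v=v^{(i)}$, the derivative of the objective in the direction $a-v$ is nonnegative:
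$$
\sum_{j:\,y_j^{(i)}=1}\Big(\frac{a_j}{v_j}-1\Big)\le\sum_j(a_j-v_j)=\sum_ja_ju_j-\Delta(v).
$$
Use $a_j/v_j-1\ge u_j$ for $j\ne i$, and $|u_i|\le2$. This gives
$$
\Delta(v)+\frac{a_i}{v_i}\le3+\sum_j(a_j-\eta_j)u_j+Z(v).
$$
Since $\sum_ja_ju_j^2\le4\Delta$, the sum on the right is at most $2\sqrt{\Omega\Delta}\le2\Omega+\Delta/2$. So, for all $i$ simultaneously,
$$
\tfrac14\Delta(v^{(i)})+a_i/v_i^{(i)}\le\rho:=3+2\Omega+\zeta. \tag{16}
$$

*An envelope.* Put $\varphi_j(t)=t^2/(a_j+|t|)$ and $\Phi(g)=\sum_j\varphi_j(g_j)$. Each $\varphi_j$ is even and convex, and $\varphi_j(ct)\le c^2\varphi_j(t)$ for $c\ge1$. On $V_+$ we have $\frac12\Phi(v-a)\le\Delta(v)\le2\Phi(v-a)$.

For $r>0$, choose $e^1,\dots,e^J$ in the convex body $F_r=\{g\in V:\Phi(g)\le r\}$ with maximal absolute determinant. By Cramer's rule, every $g\in F_r$ has coordinates in $[-1,1]$ in this basis. Hence $G_j=\sum_k|e_j^k|$ satisfies
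$$
|g_j|\le G_j\quad(g\in F_r),\qquad\Phi(G)\le J^2r. \tag{17}
$$

*The noise.* Fix $r$ and consider $g=v-a\in F_r$ with $v\in V_+$. Put $\xi_j=y_j-\eta_j$, $I_0=\{j:G_j\le a_j\}$ and $\tau_j=\min(G_j/a_j,G_j^2/a_j^2)$. Then $\sum_ja_j\tau_j\le2\Phi(G)\le2J^2r$. We have
$$
Z(v)=\sum_{j\in I_0}\xi_j\frac{g_j}{a_j}+\sum_j\xi_j\chi_j(g_j),\qquad
\chi_j(t)=\begin{cases}-\dfrac{t^2}{a_j(2a_j+t)},&j\in I_0,\\[2mm] \dfrac{2t}{2a_j+t},&j\notin I_0.\end{cases}
$$
On the interval $[-\min(a_j,G_j),G_j]$, which contains $g_j$, direct calculation gives $|\chi_j|\le2$, $\chi_j^2\le4\tau_j$ and $G_j|\chi_j'|\le4\tau_j$.

Split the coordinate cube $[-1,1]^J$ into boxes of side $\epsilon=1/(512J^2)$. In each box that contains one of the vectors $g$ under consideration, fix one such vector $g^\circ$. Within a box,
$$
|\chi_j(g_j)-\chi_j(g_j^\circ)|\le m_j:=\min(4,4\epsilon\tau_j).
$$
Also $|\xi_j|\le\xi_j+2a_j$ and $2\sum_ja_jm_j\le r/32$. Therefore
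$$
Z(v)\le\frac r{32}+\sum_{k=1}^J\Big|\sum_{j\in I_0}\xi_j\frac{e_j^k}{a_j}\Big|+\max_{g^\circ}\sum_j\xi_j\chi_j(g_j^\circ)+\sum_j\xi_jm_j .
$$
The right side involves $O_J(1)$ sums $\sum_j\xi_jc_j$. Each has $|c_j|\le4$ and $c_j^2\le4\tau_j$, hence variance at most $8J^2r$. By Bernstein's inequality, the supremum of $Z(v)$ over $v-a\in F_r$ exceeds $r/16$ with probability at most $C_J\exp(-c_Jr)$.

If $\zeta>t$, then $Z(v)>t+\Phi(v-a)/8$ for some $v$. So the last event occurs for some $r=2^k\cdot16t$ with $k\ge0$. A union bound gives $\mathbb E\zeta^2\le C_J$.

*Conclusion.* Write $v_i$ for $v_i^{(i)}$. By $\mathcal K(\eta,v)\le(\eta-v)^2/v$ and (16),
$$
\mathcal K(\eta_i,v_i)\le2\rho\,\frac{(a_i-\eta_i)^2}{a_i}+4(1+\rho)\,\varphi_i(v_i-a_i).
$$
All the vectors $v^{(i)}-a$ lie in $F_{8\rho}$, so (17) gives $\sum_i\varphi_i(v_i-a_i)\le8J^2\rho$. The total loss is thus at most $C_J\rho^2$. Taking expectations finishes the proof. ∎

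## Appendix C. Additional proofs

### C.1. Proof of Lemma A.1

Let $Q$ have side $h$. Take a Taylor polynomial $T$ of degree at most $\mathsf k$ with $|f_m-T|\le C_0h^\alpha$ on $Q$, where $C_0\ge1$. Put $a=\pi_m(T+2C_0h^\alpha)$. On $Q$ we have $a\ge\pi_m(f_m+h^\alpha)$ and
$$
\frac{(a-\eta_m)^2}a\le9C_0^2\,\pi_m\frac{h^{2\alpha}}{f_m+h^\alpha}\lesssim1 .
$$

Treat the test point as observation $\nu+1$ and condition on all $\nu+1$ covariates. Apply Lemma B.2 with $I=\{i:X_i\in Q\}$, and with $V$ the space of values of polynomials of degree at most $\mathsf k$. Then $\min(1,v_i^{(i)})$ is the local fit at $X_i$ computed from the other $\nu$ observations. Truncation at one does not increase $\mathcal K(\eta_m(X_i),\cdot)$. By exchangeability,
$$
\mathbb E\int_Q\mathcal K(\eta_m,\widetilde\theta_Q)\,d\mu\lesssim\frac{\mathbb E(1+\Omega)^2}{\nu+1}.
$$
The variable $\Omega$ is a sum of independent, bounded, nonnegative terms, and $\mathbb E\Omega\lesssim n\pi_mw_{f_m}(Q)$. Hence $\mathbb E\Omega^2\lesssim\mathbb E\Omega+(\mathbb E\Omega)^2$, which proves the lemma. ∎

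### C.2. Proof of Lemma A.3

For $1\le j\le M/2$, take a packing $\mathcal Q_j$ with $N=n\pi_{2j}$. Let $\phi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one on $Q$ and supported in the interior of $2Q$. For bits $\sigma_{j,Q}\in\{0,1\}$ and amplitudes $t_{j,Q}\in[0,1]$, put
$$
F_j=c_0\Big(g+\sum_{Q\in\mathcal Q_j}\sigma_{j,Q}\,t_{j,Q}\,h_Q^\alpha\,\phi_Q\Big),\qquad\eta_{2j}=\pi_{2j}F_j,\qquad\eta_{2j-1}=\pi_{2j-1}+\pi_{2j}(1-F_j),
$$
where $h_Q$ is the side of $Q$. If $M$ is odd, put $\eta_M=\pi_M$.

The bumps have disjoint supports, so $F_j\in H(\alpha,1)$ for a small constant $c_0$. Then (A1) holds with $L=2$. Since $F_j\ge c_0g$ and $f_{2j-1}\ge1$, (A2) holds for $B\ge B_0$.

When $t_{j,Q}=1$, flipping the bit $\sigma_{j,Q}$ changes $\sqrt{\eta_{2j}}$ by a squared $L^2(\mu)$ distance of at least $c_0\pi_{2j}w_g(Q)/4\gtrsim1/n$. By continuity we can choose the amplitudes so that all these squared distances equal $c/n$, for a constant $c\le1/4$. The change in $\sqrt{\eta_{2j-1}}$ is no larger, because $\eta_{2j-1}\ge\pi_{2j}\ge\eta_{2j}$. So the laws of the sample under neighbouring bit vectors satisfy $\int(\sqrt{dP}-\sqrt{dP'})^2\le1/2$.

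By Assouad's lemma [14, Theorem 2.12], for any estimator of the bits there is a bit vector under which it errs on a constant fraction of them in expectation. Given $\overline\eta$, estimate $\sigma_{j,Q}$ by the value that makes $\sqrt{\eta_{2j}}$ nearer to $\sqrt{\overline\eta_{2j}}$ in $L^2(2Q,\mu)$. Each error contributes at least $c/(4n)$ to
$$
\sum_m\int\big(\sqrt{\eta_m}-\sqrt{\overline\eta_m}\big)^2d\mu\le\mathcal E(\overline\eta).
$$
The risk is therefore $\gtrsim n^{-1}\sum_j\psi(n\pi_{2j})\ge(2n)^{-1}\sum_{m\ge2}\psi(n\pi_m)$.

Finally, $\psi(n\pi_m)\gtrsim(\pi_m/\pi_1)\,\psi(n\pi_1)$ and $\sum_{m\ge2}\pi_m\ge\pi_1$. So adding the term $m=1$ changes only the constant. ∎

### C.3. Proof of Theorem 3.2

Here $\ell=\lfloor1/\gamma\rfloor\ge1$ and $b=\ell+1$.

**Lower bound.** Lemma A.3 holds, with the same proof, for $\psi(N)=N^{p_\square}$. Case (a) of Step 4 gives the terms $D_1$ and $D_2$.

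If $\alpha\delta\le1$, take the uniform design and $g=x_1^b+x_2^{1/\delta}$. This function is $\alpha$-Hölder, and $|\{g\le t\}|\le t^\gamma$. Along the face $\{x_1=0\}$, the region $\{x_2\le h^{\alpha\delta}\}$ contains $\gtrsim h^{1-d+\alpha\delta}$ cubes of side $h$ with disjoint doubles. Each has $w_g(Q)\gtrsim h^{\alpha+\alpha/b+d-1}$. This gives a packing of size $\gtrsim N^{D_4/(\alpha+D_4)}$.

Now let $d\le8$ and $\alpha\delta>1$, so that $D_4=(d-2)/(1+\gamma)$. If $\ell=1$, then $\gamma>1/2$ and $D_4\le D_1$. If $\ell\ge2$, then $D_4\le(d-2)(\ell+1)/(\ell+2)\le D_2$, because $d-2\le\ell(\ell+2)$.

**Upper bound.** By Lemma A.2, it suffices to show that $A(f,N)\le C_\epsilon N^{p_\square+\epsilon}$. Constants below may depend on $\epsilon$. With $\lambda$ as in Step 3, define for $\tau\in[0,1]$
$$
x_\tau=d-1-\tau\alpha\delta,\qquad y_\tau=\alpha(1+\lambda)-\tau\alpha(\lambda-\gamma)\ge\alpha(1+\gamma).
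$$
By (8), $x_\tau\le(D_\square/\alpha)y_\tau$ holds at $\tau=0$. It also holds at $\tau=1$, and both sides are affine in $\tau$. Together with $D_4\ge(d-2)/(1+\gamma)$, this gives
$$
\max(x_\tau,d-2)\le(D_\square/\alpha)\,y_\tau\qquad(0\le\tau\le1). \tag{18}
$$
At $\tau=b/\alpha$ we have $x_\tau=s$ and $y_\tau=e-s$. Hence $s/e\le p_\square$, and (13) is $\lesssim N^{p_\square}\log N$. Only the flat cubes need a new count.

*A covering inequality.* Let $\mathcal N(Z,t)$ be the number of balls of radius $t$ needed to cover a closed set $Z\subset[0,1]^d$. Its Vitushkin variation $V_i(Z)$ is the integral, over affine planes of codimension $i$, of the number of connected components of their intersection with $Z$. By [18, Theorem 3.5],
$$
\mathcal N(Z,t)\le C_d\sum_{i=0}^dV_i(Z)\,t^{-i}.
$$
If $Z$ is defined by boundedly many polynomial inequalities of bounded degree, these numbers of components are bounded [18, Ch. 4]. Then $V_i(Z)\lesssim v^i\mathcal N(Z,v)$ for every $v>0$. Using $v=1$ for $i\le d-2$, we get
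$$
\mathcal N(Z,t)\lesssim t^{2-d}+t^{-d}v^{d-1}\mathcal N(Z,v)\qquad(t,v\le1). \tag{19}
$$

*A recursion over scales.* Fix dyadic $h$ and $r$ with $h^{\alpha/b}\le r\le h$. For dyadic $H\ge h$, let $k(H)$ count the dyadic cubes $Q$ of side $H$ that contain a flat or terminal cube of side $r$. Put $v=\max(r,H^{\alpha/b})\le H$.

A Taylor polynomial $T_Q$ of degree $\lceil\alpha\rceil-1$ satisfies $|\partial^\beta(f-T_Q)|\lesssim H^{\alpha-|\beta|}\le v^{b-|\beta|}$ on $Q$ for $|\beta|\le\ell$. By (5), the flat and terminal cubes of side $r$ in $Q$ lie in
$$
Z_Q=\big\{x\in\overline Q:\ |\partial^\beta T_Q(x)|\le Cv^{b-|\beta|}\text{ for all }|\beta|\le\ell\big\}.
$$
Conversely, Taylor's formula gives $f\lesssim v^b$ within distance $v$ of $Z_Q$. The density is bounded below on the whole cube, so (A2) gives $\sum_Q\mathcal N(Z_Q,v)\lesssim v^{b\gamma-d}$.

Rescale each $Q$, apply (19), and use $b\gamma-1=b\delta$. For dyadic $t$ with $tH\ge h$, we obtain
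$$
k(tH)\le C_*t^{2-d}k(H)+C_*t^{-d}H^{1-d}\big(r^{b\delta}+H^{\alpha\delta}\big),
$$
where $C_*$ does not depend on $t$. Fix $t$ with $C_*\le t^{-\epsilon}$ and iterate from $k(1)\le1$. Since $h^{\alpha\delta}\le r^{b\delta}$,
$$
k(h)\lesssim h^{2-d-\epsilon}\sum_{H\ge h}\big(r^{b\delta}H^{-1}+H^{\alpha\delta-1}\big)\lesssim h^{-\epsilon}\log(2/h)\,\big(h^{2-d}+h^{1-d}r^{b\delta}\big). \tag{20}
$$

*Counting active flat cubes.* An active cube of side $h$ has $Nh^\alpha>1$, so only $O(\log N)$ sides occur. Let $u$ be the least dyadic number with $u\ge h^{\alpha/b}$. Partition each flat cube of side $h$ into terminal cubes of sides $r\ge u$ and flat cubes of side $u$.

Write $r=h^{\tau\alpha/b}$ with $\tau\in[0,1]$. By (7) and (10), the pieces of side $r$ contribute in total
$$
\lesssim r^{b\gamma}h^\alpha(h^\alpha/r^b)^\lambda=h^{y_\tau}
$$
to the weights $w_f$ of the flat cubes of side $h$. For the flat pieces this follows by bounding the integrand by $h^\alpha$.

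Every active flat cube receives weight $\gtrsim1/(N\log N)$ from its pieces of a single side $r$. By (20), the number of such cubes for given $h$ and $r$ is
$$
\lesssim N^{\epsilon/\alpha}\log N\cdot\min\big(h^{-\max(x_\tau,\,d-2)},\,Nh^{y_\tau}\big)\le N^{p_\square+\epsilon/\alpha}\log N .
$$
The last step uses $\min(h^{-x},Nh^y)\le N^{x/(x+y)}$ and (18). There are $O(\log^2N)$ pairs $(h,r)$ and $\epsilon$ is arbitrary, so the upper bound follows. ∎
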